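# A Dichotomy for Word Unification with a Fixed Pattern of List Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlaying two rule schemata of the graph programming language GP 2 yields list equations that must be solved modulo associativity and unit. Hristakiev and Plump obtain finite complete sets of unifiers by ensuring that no list variable occurs twice. We determine how far any condition on the occurrences of list variables can go. The *skeleton* of a system of equations is what remains when all atoms are erased. We prove that all systems with a given skeleton have finite complete sets of unifiers if and only if the skeleton is chain-free, in the sense of string constraint solving, once the variables that it forces to be empty are discarded. For every other skeleton, we construct a system without a finite complete set by inserting just two occurrences of one constant. For a fixed skeleton that satisfies the condition, the worst-case number of unifiers needed for $c$ atom occurrences is $\Theta(c^d)$, where $d$ is the nullity of the skeleton's length equations. The condition can be checked in polynomial time.

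## 1 Introduction

Labels in GP 2 are lists, and rule schemata describe them by concatenating atoms and list variables. To find the conflicts between two rule schemata, one overlays their left-hand graphs and unifies the labels that meet. This is word unification, that is, unification modulo the associativity and unit laws AU. A confluence analysis has to inspect a complete set of unifiers, so it needs this set to be finite.

Finiteness can fail. The standard example [Plo72] is $1{:}x =^? x{:}1$, whose unifiers $x\mapsto 1^N$ are pairwise incomparable. Hristakiev and Plump [HP17] exclude such equations by two restrictions: a left-hand label has at most one occurrence of a list variable, and different left-hand labels share no list variable. Both restrictions concern only the pattern in which list variables occur. Atoms may be placed freely around them. We ask which other patterns give the same guarantee.

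Several sufficient conditions are known. Kutsia [Kut07] describes terminating fragments of sequence unification, and Eker's algorithm for Maude [Eke22] returns finite complete sets for certain non-linear problems. In string constraint solving, the splitting of equations terminates on acyclic systems [AAC+14] and, more generally, on the *chain-free* systems of Abdulla et al. [AAD+19]; see also [BCC+23, HJL+25]. Finiteness for chain-free word equations is implicit in that work. The closest result in the opposite direction that we know of is due to Przybocki and Barrett [PB25]. They partially characterise the termination of Nielsen transformations on an equation equipped with length information. We are not aware of a converse stating that chains rule out a guarantee of finiteness, whatever algorithm is used.

As an example of what such a converse involves, consider the pattern $x{:}x =^? y{:}y$, which has a chain. Imitating the standard example gives $1{:}x{:}x =^? y{:}y{:}1$. But this equation has the finite complete set consisting of
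$$\{x,y\mapsto \mathtt{empty}\}\quad\text{and}\quad\{x\mapsto z{:}1,\ y\mapsto 1{:}z\}.$$
In contrast, $x{:}1{:}x =^? y{:}y{:}1$ forces $x=y$ and $1{:}x=x{:}1$, so it has no finite complete set. Thus the place of the constants matters. Moreover, in a larger system the equations outside a chain restrict the lengths of its variables, and might prevent a variable from ever overlapping itself.

We show that only one thing can make a chain harmless: the length equations bound one of its variables. If some chain escapes this, two suitably placed occurrences of the constant $1$ destroy finiteness. Otherwise finiteness holds for every placement of atoms, and we determine the exact degree of the polynomial growth in the number of unifiers. The results cover arbitrary systems of word equations, with or without GP's typed atom variables. They classify patterns rather than individual systems: as the example shows, a bad pattern may have some good instances.

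Section 2 defines skeletons and chains. Section 3 replaces the chain condition by a linear inequality and derives the dichotomy. The construction behind the main lower bound is given in Section 4.

## 2 List Equations and Skeletons

An *atom* is an integer constant, a string constant, or an *atomic variable* of type `int`, `string` or `atom`. The first two types are disjoint subtypes of the third. A *symbol* is an atom or a list variable. As in the left-hand labels of [HP17], list concatenation is the only operator, so an expression modulo AU is a word of symbols. We write $1^t$ for $t$ copies of the constant $1$.

A *system* $E$ is a finite family of equations between such words. Any variable may occur any number of times. A *substitution* maps list variables to words, and atomic variables to atoms of the same or a smaller type. It is a *unifier* of $E$ if it makes the two sides of each equation identical. We call $\theta$ an *instance* of $\sigma$ if there is a substitution $\lambda$ with $x\theta=x\sigma\lambda$ for all variables $x$ of $E$.

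**Definition 1 (Finitary system).** A set of unifiers of $E$ is *complete* if every unifier of $E$ is an instance of one of its members. We write $\mu(E)$ for the least size of a complete set, and call $E$ *finitary* if $\mu(E)$ is finite.

**Definition 2 (Skeleton).** A *skeleton* is a system without atoms. A *decoration* of a skeleton $S$ is a system that becomes $S$ when its atoms are erased. We write $\mu_S(c)$ for the supremum of $\mu(E)$ over all decorations $E$ with at most $c$ atom occurrences.

From now on, $S$ is a skeleton with $m$ equations $L_e =^? R_e$. Its set of variables is $X$, with $|X|=k\ge1$. The variable $x$ has $\mathrm{occ}(x)\geq 1$ occurrences, and $n=\sum_x \mathrm{occ}(x)$.

For $\ell\in\mathbb Z^X$ and a word $W=x_1{:}\cdots{:}x_h$, let $\ell(W)=\ell_{x_1}+\dots+\ell_{x_h}$. The *length matrix* $A$ and the *nullity* $d$ of $S$ are given by
$$(A\ell)_e=\ell(L_e)-\ell(R_e),\qquad d=k-\operatorname{rank}A.$$

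**Definition 3 (Balanced vector, weight).** A vector $r\in\mathbb N^X$ is *balanced* if $Ar=0$. A variable $x$ is *unbounded* if $r_x>0$ for some balanced $r$. The *weight* of a vector $\ell$ is
$$\chi(\ell)=\sum_{x\in X}\Bigl(1-\frac{\mathrm{occ}(x)}2\Bigr)\ell_x .$$

Every balanced $r$ gives a unifier $x\mapsto 1^{r_x}$ of $S$. Hence the variables that are not unbounded are exactly those that every unifier of $S$ maps to `empty`.

**Definition 4 (Chain [AAD+19, BCC+23]).** A *chain* is a sequence $(o_1,o'_1),\dots,(o_h,o'_h)$, with $h\geq1$, such that for all $i$ modulo $h$:

- $o_i$ and $o_i'$ are distinct occurrences of the same list variable $x_i$;
- $o'_i$ and $o_{i+1}$ lie on opposite sides of one equation.

The chain is *unbounded* if all the $x_i$ are unbounded.

**Example 1.**

- Under the restrictions of [HP17], every list variable in an overlay occurs once, so there is no chain. The skeleton $\{x_i =^? y_i\mid 1\le i\le m\}$ has $d=m$.
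- The skeleton $x{:}x{:}y =^? u{:}v$ has no chain, and $d=3$.
- The skeleton $\{x{:}x =^? x,\ x{:}y =^? z\}$ has chains. None is unbounded, because every balanced vector has $r_x=0$.
- The skeleton $x{:}x =^? y{:}y$ has an unbounded chain, and the balanced vector $(1,1)$ has weight $0$.

## 3 Unification

We first associate a graph with each choice of variable lengths. Subsection 3.2 uses these graphs to relate chains to weights. Subsections 3.3 and 3.4 then bound the number of unifiers from above and below.

### 3.1 Preliminaries

The following construction is the usual identification of positions in a word equation [PR98, KMP00].

Let $E$ be a decoration of $S$ with $c$ atom occurrences, and let $\ell\in\mathbb N^X$. Expand every occurrence of $x$ into the sequence of *positions* $(x,0),\dots,(x,\ell_x-1)$. We say that $\ell$ *fits* $E$ if the two sides of each equation then have equally many items. This means $A\ell=b$, where $b_e$ is the number of atom occurrences on the right of equation $e$ minus the number on the left.

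**Definition 5 (Position graph).** Let $\ell$ fit $E$. The vertices of $G(E,\ell)$ are the positions and the atom occurrences. For each equation $e$ and each index $j$ of its expanded sides, counted from $0$, an edge $(e,j)$ leads from item $j$ on the left to item $j$ on the right. For balanced $r$, we abbreviate $G(S,r)$ to $G(r)$.

Loops and parallel edges are allowed. Walks, cycles and components ignore edge directions.

A position $(x,i)$ carries exactly one edge end for each occurrence $o$ of $x$. We say that this end *belongs to* $o$. An atom occurrence carries one edge end. Counting ends gives
$$\#\text{vertices}-\#\text{edges}=\chi(\ell)+c/2. \tag{1}$$
An analogous count is used for systems of interval isometries in [GLP94].

For a set $P$ of positions, let $r^P_x$ be the number of positions of $x$ in $P$. Suppose that $P$ is a component of $G(r)$. Then $r^P(L_e)$ and $r^P(R_e)$ both count the edges of equation $e$ in $P$, so $r^P$ is balanced. As in (1), $\chi(r^P)$ is the number of vertices of $P$ minus its number of edges.

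### 3.2 Chains and Weights

**Lemma 1.** *$S$ has an unbounded chain if and only if there is a balanced vector $r\neq0$ with $\chi(r)\le0$.*

*Proof.* Let $r$ be such a vector. By (1), the non-empty graph $G(r)$ has at least as many edges as vertices, so it contains a cycle. Traverse this cycle. At each vertex, the arriving and the leaving edge end belong to distinct occurrences of a variable $x$ with $r_x>0$. The two ends of an edge lie on opposite sides of one equation. These pairs of occurrences therefore form an unbounded chain.

Conversely, suppose that there is an unbounded chain but that all non-zero balanced vectors have positive weight. By adding balanced vectors, we find a balanced $r^*$ that is positive on every unbounded variable. Each component $P$ of $G(r^*)$ satisfies $\chi(r^P)>0$ and hence is a tree. We use pieces of these trees to complete the chain to a balanced vector.

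For an occurrence $o$ in equation $e$, let $a_o$ be the $e$-th unit vector if $o$ is on the left, and its negative otherwise. Column $x$ of $A$ is the sum of the $a_o$ over the occurrences of $x$.

Let $o$ be an occurrence of an unbounded variable. Choose an edge of $G(r^*)$ with an end belonging to $o$, and delete it. Let $T$ be the resulting tree that contains the other end, and put $u_o=r^T$. In $G(r^*)$, the vertices of $T$ carry both ends of $|T|-1$ edges, together with one further end on the side opposite to $o$. Hence
$$Au_o=-a_o,\qquad \chi(u_o)=|T|-\tfrac12\bigl(2|T|-1\bigr)=\tfrac12 .$$

Now take an unbounded chain, with the notation of Definition 4. Let $\mathbf e_x$ be the unit vector of $x$, and define
$$r=\sum_{i=1}^h\Bigl(\mathbf e_{x_i}+\sum_{o}u_o\Bigr),$$
where the inner sum ranges over the occurrences of $x_i$ other than $o_i$ and $o'_i$. Then $r\in\mathbb N^X$ and $r\neq0$. Since $a_{o'_i}=-a_{o_{i+1}}$, we have
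$$Ar=\sum_i\,(a_{o_i}+a_{o_i'})=0 .$$
So $r$ is balanced. But
$$\chi(r)=\sum_i\Bigl(1-\frac{\mathrm{occ}(x_i)}2+\frac{\mathrm{occ}(x_i)-2}2\Bigr)=0,$$
which contradicts our assumption. ∎

### 3.3 Upper Bound

Fix a decoration $E$ with $c$ atom occurrences. The *length vector* of a substitution $\theta$ is $(|x\theta|)_{x\in X}$, where every symbol, including a list variable, has length one. The length vector of a unifier fits $E$.

The next two lemmata adapt classical facts on principal solutions [Len72] to typed atomic variables.

**Lemma 2.** *If $E$ has a unifier with length vector $\ell$, then it has a unifier $\sigma_\ell$ with length vector $\ell$ of which all such unifiers are instances.*

*Proof.* A substitution $\theta$ with length vector $\ell$ labels each position $(x,i)$ with symbol $i$ of $x\theta$, and each occurrence of an atom $a$ with $a\theta$. It is a unifier exactly if this labelling is constant on the components of $G(E,\ell)$.

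Call a component *free* if it contains no atom occurrence. Group the other components into *classes* by repeatedly merging those that contain occurrences of the same atomic variable. Every unifier with length vector $\ell$ labels a class with a single atom. As such a unifier exists, no class contains two different constants, a constant and a variable of incompatible type, or both an `int` and a `string` variable.

Label each free component with its own fresh list variable. Label each class with its constant if it has one, and otherwise with its own fresh atomic variable of the least type occurring in the class. This defines a unifier $\sigma_\ell$. Any unifier $\theta$ with length vector $\ell$ is obtained from it by mapping each fresh variable to the label that $\theta$ gives to the corresponding component or class. ∎

**Lemma 3.** *Every unifier of $E$ is an instance of some $\sigma_\ell$ with $\chi(\ell)\le k+c/2$.*

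*Proof.* Given a unifier $\theta$, choose $\ell$ with $\sum_x\ell_x$ minimal such that $\theta$ is an instance of $\sigma_\ell$. We claim that every free component contains a *last* position $(x,\ell_x-1)$.

Suppose that the free component $P$ does not, and let $P^+=\{(x,i+1)\mid (x,i)\in P\}$. If an edge $(e,j)$ joins $(x,i)$ and $(y,i')$ in $P$, then neither position is last. So the edge $(e,j+1)$ joins $(x,i+1)$ and $(y,i'+1)$, and its ends belong to the same two occurrences. These edges account for all edge ends at vertices of $P^+$. Thus $P^+$ is a free component too. It differs from $P$, because its largest second coordinate is greater.

Let $z$ and $z^+$ be the labels of $P$ and $P^+$ under $\sigma_\ell$. In the words $x\sigma_\ell$, they occur only in factors $z{:}z^+$. Erasing $z$ gives a unifier $\sigma'$ whose length vector $\ell'$ has a smaller sum, and $\{z^+\mapsto z{:}z^+\}$ turns $\sigma'$ back into $\sigma_\ell$. So $\theta$ is an instance of $\sigma'$ and hence of $\sigma_{\ell'}$. This contradicts minimality and proves the claim.

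Consequently, $G(E,\ell)$ has at most $k$ free components and at most $c$ others. In any graph, the number of vertices minus the number of edges is at most the number of components. By (1), $\chi(\ell)+c/2\le k+c$. ∎

**Theorem 1 (Upper bound).** *If every non-zero balanced vector of $S$ has positive weight, then*
$$\mu_S(c)\le\bigl(2^{n+1}(k+c)+1\bigr)^d .$$

*Proof.* The bound increases with $c$, so consider a decoration with exactly $c$ atom occurrences. By Lemma 3, it suffices to count the integer points of
$$Q=\{(\ell,s)\in\mathbb R_{\ge0}^X\times\mathbb R_{\ge0}\ \mid\ A\ell=b,\ \ 2\chi(\ell)+s=2k+c\}.$$
If $Q$ were unbounded, it would have a non-zero integer recession direction $(r,s')\geq0$, with $Ar=0$ and $2\chi(r)=-s'$. Then $r\ne0$ and $\chi(r)\le0$, contrary to the hypothesis. So $Q$ is the convex hull of its vertices.

By Cramer's rule, a non-zero coordinate of a vertex is a quotient of two non-zero minors of the augmented constraint matrix, up to sign. This matrix has integer entries. The absolute value of a determinant is at most the product of the $1$-norms of its columns. Column $x$ has norm at most
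$$\mathrm{occ}(x)+|2-\mathrm{occ}(x)|\le 2^{\mathrm{occ}(x)}.$$
Column $s$ has norm $1$, and the right-hand side has norm at most $2(k+c)$. Hence $\ell_x\le 2^{n+1}(k+c)$ throughout $Q$.

Finally, there is a set of $d$ coordinates that determines each solution of $A\ell=b$, and $\ell$ determines $s$. The bound follows. ∎

The proof also yields an algorithm: enumerate the integer points of $Q$ and output $\sigma_\ell$ whenever the labelling of Lemma 2 is consistent.

### 3.4 Lower Bounds

We first show that the exponent $d$ cannot be lowered for any skeleton.

**Theorem 2 (Lower bound).** *For every fixed skeleton $S$, we have $\mu_S(c)=\Omega(c^d)$. This holds even for decorations whose only atom is the constant $1$.*

*Proof.* For $t\ge1$, consider the decoration with the equations
$$L_e:1^{\alpha_e}\ =^?\ 1^{\beta_e}:R_e,\qquad \alpha_e=t(2n+|R_e|),\quad \beta_e=t(2n+|L_e|).$$
It has $tn(4m+1)$ atom occurrences. The integer vectors in the kernel of $A$ form a lattice of rank $d$. So there are $\Omega(t^d)$ such vectors $v$ with $|v_x|<t$ for all $x$. For each of them, put $\ell_x=t+v_x$. Then $\ell$ fits the decoration, and $\theta_\ell=\{x\mapsto 1^{\ell_x}\mid x\in X\}$ is a unifier.

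Let $\theta_\ell$ be an instance of a unifier $\sigma$. Suppose that some $L_e\sigma$ contains a list variable. The first one is preceded only by atoms. Instantiation cannot erase atoms, so there are at most $\ell(L_e)<2nt\le\beta_e$ of them. The list variable then stands opposite a constant $1$, which is impossible. Reading from the right shows in the same way that no $R_e\sigma$ contains a list variable.

Hence every $x\sigma$ consists of atoms, and $\sigma$ has length vector $\ell$. A complete set therefore needs a different member for each $v$. Since $\mu_S$ is monotone, the claim follows. ∎

Our main construction shows that the hypothesis of Theorem 1 cannot be weakened either.

**Lemma 4 (Insertion Lemma).** *Suppose that $S$ has a balanced vector $r\ne0$ with $\chi(r)\le0$. Then $S$ has a variable occurrence $o^*$ with the following property. Let $E$ be any unifiable decoration of $S$ containing no atom other than $1$. Let $E_t$ result from $E$ by inserting $1^t$ immediately before $o^*$ and at the end of the opposite side. Then:*

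- *$E_t$ is finitary for at most one $t\geq 0$;*
- *if $E=S$, then $E_t$ is not finitary for any $t\ge1$.*

The proof is given in Section 4. For $x{:}x =^? y{:}y$, the second occurrence of $x$ can serve as $o^*$, which gives the equation $x{:}1{:}x =^? y{:}y{:}1$ of the Introduction. We can now state the main result.

**Theorem 3 (Dichotomy).** *For a skeleton $S$, the following are equivalent.*

1. *Every decoration of $S$ is finitary.*
2. *Every decoration obtained by inserting the constant $1$ once into each side of a single equation is finitary.*
3. *Every non-zero balanced vector has positive weight.*
4. *$S$ has no unbounded chain.*

*These conditions are decidable in polynomial time. If they hold, then $\mu_S(c)=\Theta(c^d)$, with constants depending on $S$. Otherwise $\mu_S(c)$ is infinite for all $c\ge2$.*

*Proof.* Condition 1 trivially implies 2. Lemma 4 with $E=S$ and $t=1$ shows that 2 implies 3. Theorem 1 shows that 3 implies 1. Conditions 3 and 4 are equivalent by Lemma 1.

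The growth rate follows from Theorems 1 and 2, and the last claim from condition 2. Condition 3 fails exactly if the linear program
$$r\ge0,\qquad Ar=0,\qquad \textstyle\sum_x r_x=1,\qquad \chi(r)\le0$$
has a rational solution, which can be tested in polynomial time. ∎

The number two is optimal. The skeleton $x =^? x$ has an unbounded chain, but its decorations with at most one atom occurrence are trivial or not unifiable.

For GP, Theorem 3 shows that a system of $m$ label equations, with a different list variable on each side, needs $\Theta(c^m)$ unifiers in the worst case, for fixed $m$. This allows atomic variables to be shared between the equations.

## 4 Proving the Insertion Lemma: Circulations and Gains

The plan is to stretch each position of $G(r)$ into a block of $N$ positions. Inserted constants displace these blocks against each other by amounts independent of $N$. If the displacements along some closed walk do not cancel, every block becomes periodic except near its ends. A finite complete set cannot enforce this for all $N$.

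Among the non-zero balanced vectors of weight at most $0$, choose $r$ with the least sum of entries. Then $G(r)$ is connected. Indeed, the vectors $r^P$ of its components are balanced and add up to $r$, so one of them has weight at most $0$ and must equal $r$. By (1), $G(r)$ contains a cycle.

For an occurrence $o$ in $S$, we use the following notation:

- $e_o$ is its equation;
- $\varepsilon_o$ is $1$ if $o$ is on the left and $-1$ otherwise;
- $p_o=r(W)$, where $W$ is the part of its side preceding $o$.

Thus the edge end at $(x,i)$ that belongs to $o$ is an end of the edge $(e_o,p_o+i)$.

**Circulations.** A *circulation* is an integer function $f$ on the edges of $G(r)$ such that
$$\sum_{o\text{ occurrence of }x}\varepsilon_o\, f(e_o,p_o+i)=0\qquad\text{for every position }(x,i). \tag{2}$$
In other words, inflow equals outflow at every vertex. Its *suffix sums* are
$$F(e,j)=\sum_{j\le j'<r(L_e)}f(e,j'),\qquad 0\le j\le r(L_e).$$
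The next lemma locates the place for the insertion.

**Lemma 5.** *There are a circulation $f$ and an occurrence $o^*$ with $F(e_{o^*},p_{o^*})\neq0$.*

*Proof.* Sending one unit around a cycle gives a non-zero circulation. For a non-zero circulation $f$, let $j_0(f)$ be the least $j$ such that $f(e,j)\ne0$ for some $e$. This takes only finitely many values, so we may choose $f$ with $j_0(f)$ maximal.

Suppose that $F(e_o,p_o)=0$ for all occurrences $o$. For every position $(x,i)$ and every occurrence $o$ of $x$, we then have
$$F(e_o,p_o+i)=-\sum_{0\le i'<i}f(e_o,p_o+i').$$
Multiply by $\varepsilon_o$ and sum over the occurrences of $x$. By (2), the result is $0$. So $F$, restricted to the edges, is itself a circulation. It is non-zero: in an equation on which $f$ does not vanish, $F$ agrees with $f$ on the last edge where $f$ is non-zero.

Every equation $e$ with an edge contains an occurrence with $p_o=0$, so $F(e,0)=0$. Therefore
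$$F(e,j)=-\sum_{j'<j}f(e,j')=0$$
for all edges $(e,j)$ with $j\le j_0(f)$. This gives $j_0(F)>j_0(f)$, a contradiction. ∎

We fix such $f$ and $o^*$. They depend only on $S$.

**Gains.** Let $\ell$ fit a decoration $D$ of $S$. Let $\delta_o$ be the number of items preceding the occurrence $o$ in its side when $D$ is expanded according to $\ell$. For every $N\geq0$, the vector $\ell+Nr$ also fits $D$. In the corresponding expansion, $o$ starts at index $Np_o+\delta_o$.

If an edge of $G(r)$ has its tail belonging to $o$ and its head belonging to $o'$, its *gain* is $g=\delta_o-\delta_{o'}$. The gain of a walk is the sum of the gains of its edges, negated for edges traversed backwards. Put
$$\Gamma(D,\ell)=\sum_{(e,j)}f(e,j)\,g(e,j),$$
where the sum ranges over the edges of $G(r)$.

**Lemma 6.** *If $D$ contains no atom other than $1$ and $\Gamma(D,\ell)\ne0$, then $D$ is not finitary.*

*Proof.* We proceed in three steps.

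*Step 1: A closed walk with non-zero gain.* If all closed walks had gain $0$, there would be a function $\pi$ on the vertices with $g=\pi(\text{head})-\pi(\text{tail})$ on every edge. Then (2) would give $\Gamma(D,\ell)=0$. So some closed walk has gain $\gamma\neq0$. Reversing it if necessary, we assume $\gamma>0$.

As $G(r)$ is connected, every vertex lies on a closed walk of gain $\gamma$: go to the given walk, traverse it, and return the same way. Fix one such walk for each vertex. Let $K$ bound the absolute gains of all initial segments of these walks.

*Step 2: Long unifiers contain few distinct symbols.* Let $\theta$ be any unifier of $D$ with length vector $\ell+Nr$. For a vertex $v=(x,i)$ of $G(r)$ and $0\le j<N$, let $w(v,j)$ be symbol $Ni+j$ of $x\theta$.

Consider an edge of gain $g$ from $v=(x,i)$ to $v'=(y,i')$, with ends belonging to $o$ and $o'$. We have $p_o+i=p_{o'}+i'$, and hence
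$$(Np_o+\delta_o)+Ni+j=(Np_{o'}+\delta_{o'})+Ni'+(j+g).$$
Since $\theta$ unifies this equation,
$$w(v,j)=w(v',j+g)\qquad\text{whenever }0\le j<N\text{ and }0\le j+g<N .$$
Following the closed walk fixed for $v$, we obtain
$$w(v,j)=w(v,j+\gamma)\qquad\text{for }K\le j<N-K .$$
So $w(v,\cdot)$ takes at most $2K+\gamma$ values. The symbols $w(v,j)$ cover each $x\theta$ except for its last $\ell_x$ symbols. Altogether, the words $x\theta$ contain at most
$$B=(2K+\gamma)\sum_x r_x+\sum_x\ell_x$$
distinct symbols. The number $B\geq1$ depends on neither $N$ nor $\theta$.

*Step 3: A finite complete set contradicts this bound.* Suppose that $D$ has a finite complete set. Let $M$ bound $\sum_x|x\sigma|$ over its members $\sigma$, and choose $N>MB$. As $1$ is the only atom in $D$, the substitution $x\mapsto 1^{\ell_x+Nr_x}$ is a unifier. It therefore agrees on $X$ with $\sigma\lambda$, for some member $\sigma$ and some $\lambda$.

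The total length of the words $x\sigma\lambda$ exceeds $MB$. Hence some symbol $z$ occurring in the words $x\sigma$ has $|z\lambda|>B$, and $z$ must be a list variable. Change $\lambda$ at $z$ to a word of the same length consisting of pairwise distinct list variables. The resulting instance of $\sigma$ is a unifier with length vector $\ell+Nr$ and more than $B$ distinct symbols. This contradicts Step 2. ∎

*Proof of Lemma 4.* Let $\ell$ be the length vector of a unifier of $E$, taking $\ell=0$ if $E=S$. Then $\ell$ fits every $E_t$.

Passing from $E$ to $E_t$ increases $\delta_o$ by $t$ for $o^*$ and for the later occurrences on its side. All other $\delta_o$ are unchanged, because the second insertion is at the end of a side. The edges of $G(r)$ with an end belonging to an affected occurrence are exactly the edges $(e_{o^*},j)$ with $j\ge p_{o^*}$. Hence
$$\Gamma(E_t,\ell)=\Gamma(E,\ell)+t\,\varepsilon_{o^*}F(e_{o^*},p_{o^*}).$$
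By Lemma 5, this vanishes for at most one $t$. If $E=S$, then all $\delta_o$ are $0$ for $E$, so it vanishes only for $t=0$. Both claims now follow from Lemma 6. ∎

**Example 2.** For $x{:}x =^? y{:}y$ and $r=(1,1)$, the graph $G(r)$ consists of two parallel edges. The circulation with values $1$ and $-1$ has $F(e,0)=0$ and $F(e,1)=-1$. Inserting $1$ before the first $x$ leaves $\Gamma=0$, whereas inserting it before the second $x$ gives $\Gamma=-1$. This matches the two equations in the Introduction.

**Remark (Non-empty lists).** Suppose that substitutions may not erase list variables, as in unification modulo associativity alone. Then conditions 1, 3 and 4 of Theorem 3 are still equivalent, and the growth rate is unchanged. Lemmata 2 and 3 use only non-erasing instantiations, and the unifier $\sigma'$ in Lemma 3 retains the last symbol of each $x\sigma_\ell$. The vectors $\ell$ in Theorem 2 are positive. In Lemma 4, take $\ell=(1,\dots,1)$, and obtain $E$ by padding the sides of $S$ with copies of $1$ until they are non-empty and $\ell$ fits.

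## 5 Conclusion

We have determined which patterns of list variables guarantee a finite complete set of AU-unifiers for every placement of atoms. The linearity requirement of [HP17] can be relaxed to the absence of unbounded chains, and no further. Inside this class, the worst-case number of unifiers for a fixed pattern is $\Theta(c^d)$. Outside it, two occurrences of a single constant already make it infinite. Since the lower bounds use no atomic variables, they apply to ordinary word equations as well.

Conditions that also inspect the atoms of a system lie outside this classification, although the first part of Lemma 4 limits what they can achieve. We have not treated string concatenation or arithmetic inside atoms, nor the application conditions of rule schemata. A natural next step is to extend the weight criterion to labels in which both lists and their string entries are built by concatenation.
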